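# The sharp strategy representability gap: Price of anarchy and stability in Bayesian games with submodular social welfare and correlated types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategy representability gap of a Bayesian game is the fraction of the optimal expected welfare that the players can reach when each sees only their own type. For $n$ players with correlated types and monotone submodular welfare, Fujii (2025) placed its worst-case value between about $0.279/\sqrt n$ and $2/\sqrt n$. We prove that the value is $(1+o(1))\sqrt{2/n}$, and we determine its reciprocal up to an additive $O(\log n)$. For weighted coverage functions the value is $(2+o(1))/\sqrt n$, so these functions are not the worst case.

We also replace the number of players by a measure of dependence. If the players can be split into $\chi$ classes, each with mutually independent types, the worst-case gap over all numbers of players is $(1+o(1))\sqrt{2/\chi}$ as $\chi\to\infty$.

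Finally, we obtain sharp welfare guarantees for equilibria under correlated priors. In both valid and basic utility games, the worst-case price of anarchy is $(1+o(1))/\sqrt{2n}$ for every concept between pure Bayes–Nash equilibria and strategic-form coarse Bayesian solutions. In basic utility games, the worst-case price of stability for Bayes–Nash equilibria is $(1+o(1))\sqrt{2/n}$.

## 1 Introduction

Players who share resources lose welfare for two reasons: they act selfishly, and they do not know each other's private information. In the valid utility games of Vetta (2002), whose social welfare is monotone submodular, selfishness alone costs at most a factor of two. This remains true when a mediator correlates the players' actions (Roughgarden, 2015).

Fujii (2025) extended these games to incomplete information and isolated the second source of loss. The *strategy representability gap* (SR gap) compares the best profile of strategies, each depending on one player's type, with a planner who sees all types. It controls the price of anarchy (PoA) for a range of mediated equilibria, and in basic utility games it equals the price of stability (PoS) for Bayes–Nash equilibria. For independent types, its worst-case value is $1-1/\mathrm e$. For correlated types and square $n$, the main theorem of that paper and an accompanying example place it in the interval

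$$\left[\frac{1}{\bigl(2+\frac{1}{1-1/\mathrm e}\bigr)\sqrt n},\ \frac{2}{\sqrt n}\right].$$

The two ends differ by a factor of more than 7, and the resulting PoA bounds by a factor of more than 14. The lower bound also deteriorates with $n$ even if each type depends on only a few others. This paper closes both gaps asymptotically and gives a guarantee that depends only on the dependence structure of the prior.

**Table 1.** Worst-case values for correlated priors. Each entry is the coefficient of $1/\sqrt n$ as $n\to\infty$. The equilibrium concepts are defined in Section 2.2.

| | Fujii (2025) | This paper |
|---|---|---|
| SR gap (monotone submodular) | $[0.279,\ 2]$ | $\sqrt2$ |
| SR gap (weighted coverage) | $[0.279,\ 2]$ | $2$ |
| PoA (valid or basic), pure BNE to SFCBS | $[0.139,\ 2]$ | $1/\sqrt2$ |
| PoS (basic), pure BNE to SFCCE | $[0.279,\ 2]$ | $\sqrt2$ |

### 1.1 Our contribution

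Let $\gamma_n$ be the infimum of the SR gap over $n$-player games with non-negative monotone submodular welfare and arbitrary priors. Our main result (Theorem 3.1 and Proposition 3.5) is that, for every $n\ge2$,

$$\sqrt{\frac n2}\;<\;\frac1{\gamma_n}\;\le\;\sqrt{\frac n2}+\frac12\ln\frac n2+2 .$$

For the guarantee, each player samples an action from the distribution of their optimal action given their type. Fujii's proof uses this strategy among others, and splits the actions into heavy and light ones at a single threshold. We instead follow a Poisson stream of samples and integrate over all sample sizes. We then divide the welfare of the strategy into a part that a small fraction of the players already secures and a part that keeps growing with further samples. Each part is charged only once.

The matching example needs a different kind of welfare function, since we show that coverage functions cannot attain the constant $\sqrt2$. We attach a small submodular function to each type and glue these functions along a graph of large girth.

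We prove the following further results.

- If the players can be partitioned into $\chi\ge2$ classes with mutually independent types inside each class, the SR gap is at least $(1-O(\chi^{-1/4}))\sqrt{2/\chi}$ for any number of players. The leading constant is tight (Section 3.3).
- For weighted coverage functions, the SR gap is at least $1/(\sqrt n/2+3)$. Fujii's example is therefore asymptotically optimal in this class (Section 3.4).
- For correlated priors, the worst-case PoA is $(1+o(1))/\sqrt{2n}$ for all concepts between pure Bayes–Nash equilibria and strategic-form coarse Bayesian solutions. The guarantee holds in valid utility games, and the tight example is a basic utility game (Section 4).
- For correlated priors, the worst-case PoS in basic utility games is $(1+o(1))\sqrt{2/n}$ for all concepts between pure Bayes–Nash equilibria and strategic-form coarse correlated equilibria (Section 5).

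**Remark 1.1.** We do not determine the second-order term of $1/\gamma_n$. Our examples are finite but have very many types, and all tightness claims allow arbitrary finite type and action sets.

### 1.2 Related work

The closest work is Fujii (2025). We take from it the model, the SR gap, the sampling strategy, and the two reductions from equilibria to strategy profiles (Lemmas 4.1 and 5.1). We know of no later improvement of its SR gap bounds. Forges (1993) compares the extensions of correlated equilibria to Bayesian games. Correlated types also cause polynomial welfare losses in simultaneous auctions (Bhawalkar and Roughgarden, 2011; Feldman et al., 2013).

Poisson sampling combined with a differential inequality is a standard way to bound the correlation gap (Vondrák, 2007; see also Agrawal et al., 2012), and Lemma 3.4 uses this technique. Measuring dependence by a partition into independent classes is familiar from concentration inequalities (Janson, 2004).

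Our gluing formula iterates the parallel connection of polymatroids (see Matúš, 2007). The truncation that handles cycles is in the spirit of Balcan and Harvey (2011), who build matroids by truncating a formula that behaves well only on small subsets of an expander.

## 2 Preliminaries

### 2.1 Bayesian games with submodular social welfare

We use the model of Fujii (2025). The players are $N=[n]$. Player $i$ has a finite type set $\Theta_i$, and the type profile $\theta$ is drawn from a prior $\rho$. A player of type $\theta_i$ chooses from a finite nonempty set $A_i^{\theta_i}$. These action sets are disjoint, and $E$ denotes their union. We write $A^\theta=\prod_iA_i^{\theta_i}$ and identify an action profile with the set of its actions.

The social welfare is a non-negative monotone submodular function $f\colon2^E\to\mathbb R_{\ge0}$. We write $f(Z\mid Y)=f(Z\cup Y)-f(Y)$ and omit braces around singletons. The game is a *Bayesian valid utility game* if its utilities satisfy

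$$\sum_iv_i(a)\le f(a)\qquad\text{and}\qquad v_i(a)\ge f(a_i\mid a_{-i})$$

for all $a$ and $i$. It is *basic* if the second condition always holds with equality. By submodularity, setting $v_i(a)=f(a_i\mid a_{-i})$ turns any such $f$ into a basic utility game.

A strategy $s_i$ assigns an action $s_i(\theta_i)\in A_i^{\theta_i}$ to each type. Define

$$\mathsf{OPT}=\mathbb E\Bigl[\max_{a\in A^\theta}f(a)\Bigr],\qquad \mathsf{STR}=\max_s\mathbb E\,f(s(\theta)).$$

We assume $\mathsf{OPT}>0$. The *SR gap* is $\mathsf{STR}/\mathsf{OPT}$. It does not depend on the utilities.

### 2.2 Equilibrium concepts in Bayesian games

Consider a rule that draws $a\in A^\theta$ from a distribution depending on $\theta$. It is a *strategic-form coarse Bayesian solution* (SFCBS) if

$$\mathbb E\,v_i(a)\ge\mathbb E\,v_i(s_i(\theta_i),a_{-i})\quad\text{for every player $i$ and strategy $s_i$}.$$

An SFCBS is a *strategic-form coarse correlated equilibrium* (SFCCE) if $a=s(\theta)$ for a random strategy profile $s$ that is independent of $\theta$. It is a *Bayes–Nash equilibrium* (BNE) if, moreover, $s_1,\dots,s_n$ are independent, and a *pure* BNE if they are deterministic. Every concept studied by Fujii (2025), including communication equilibria and Bayesian solutions, contains the pure BNEs and is contained in the SFCBSs.

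The PoA and PoS of a concept are the smallest and largest expected welfare of its equilibria, divided by $\mathsf{OPT}$.

### 2.3 Submodular functions

For a monotone submodular $f$, the marginal value $f(Z\mid Y)$ is non-increasing in $Y$, and it is monotone and subadditive in $Z$. In particular,

$$f(Z\mid Y)\le f(U\mid Y)+f(Z\mid U\cup Y)\le f(U\mid Y)+f(Z\mid U).\tag{1}$$

For a family of sets $(Z_i)$, we write $Z_I=\bigcup_{i\in I}Z_i$.

**Lemma 2.1.** *Let $Z_1,\dots,Z_q$ be independent random subsets of $E$, and let $(Z'_i)$ be a copy of this family. Let $R\subseteq[q]$ contain each index independently with probability $\epsilon$, and let $Y$ be a random set. If $(Z_i)$, $(Z'_i)$, $R$ and $Y$ are independent, then*

$$\epsilon\sum_{i=1}^q\mathbb E f(Z_i\mid Y\cup Z'_R)\le\mathbb E f(Z'_R\mid Y).$$

*Proof.* By telescoping, the right-hand side equals $\epsilon\sum_i\mathbb E f(Z'_i\mid Y\cup Z'_{R\cap[i-1]})$. In the $i$th term, $Z'_i$ is independent of the conditioning set, so we may replace it by $Z_i$. Enlarging the conditioning set to $Y\cup Z'_R$ cannot increase the term. ∎

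## 3 Strategy representability gap

Subtracting $f(\emptyset)$ lowers $\mathsf{OPT}$ and $\mathsf{STR}$ by the same amount. To prove $\mathsf{OPT}\le C\cdot\mathsf{STR}$ with $C\ge1$, we may therefore assume $f(\emptyset)=0$. We do so throughout this section.

### 3.1 Correlated case

**Theorem 3.1.** *For $n\ge2$ players, any prior, and any non-negative monotone submodular social welfare,*

$$\mathsf{OPT}\le\Bigl(\sqrt{n/2}+\tfrac12\ln(n/2)+2\Bigr)\,\mathsf{STR}.$$

Fix an optimal profile $a^\theta$ for each $\theta$, and let $w_i^{\theta_i}$ be the distribution of $a_i^\theta$ given $\theta_i$. Given $\theta$, each player $i$ draws samples from $w_i^{\theta_i}$ at the arrival times of a rate-one Poisson process. Let $B_i(t)$ be the set of samples drawn by time $t$, and let $e_i$ be one additional sample. All processes and samples are independent given $\theta$. Put

$$B(t)=B_N(t),\qquad G(t)=\mathbb E f(B(t)).$$

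Given $\theta$, each $e\in A_i^{\theta_i}$ lies in $B(t)$ independently with probability $1-\exp(-t\,w_i^{\theta_i}(e))$. Thus $G$ is smooth, and

$$G'(t)=\sum_{i\in N}\mathbb E f(e_i\mid B(t)).\tag{2}$$

Hence $G$ is non-decreasing and concave, with $G(0)=0$. In particular, $0\le G'(1)\le G(1)$.

A *resampling* of $B$ is a second family $\tilde B$ of such processes that uses the same $\theta$ and is independent of $B$ given $\theta$.

**Lemma 3.2.** *(i) $G(1)\le\mathbb E f(\{e_1,\dots,e_n\})\le\mathsf{STR}$.*

*(ii) If $\tilde B$ is a resampling of $B$, then for all $I\subseteq N$ and $s,t\ge0$,*

$$\mathbb E f(\tilde B_I(t)\mid B(s))\le t\sum_{i\in I}\mathbb E f(e_i\mid B(s)).$$

*Proof.* Condition on $\theta$. Player $i$ draws $t$ samples in expectation by time $t$. For every fixed set $Y$, subadditivity therefore gives

$$\mathbb E f(B_i(t)\mid Y)\le t\,\mathbb E f(e_i\mid Y).$$

Applying this to $\tilde B_i$ with $Y=B(s)$ and summing over $I$ proves (ii).

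The case $t=1$ shows that replacing $B_i(1)$ by $\{e_i\}$, one player at a time, never lowers the expected value. Finally, playing $e_i$ is a randomized strategy of player $i$, so the resulting welfare is at most $\mathsf{STR}$. ∎

The next two lemmas are stated in the generality needed for Section 3.3.

**Lemma 3.3.** *Let $Y$ be a random set independent of the types and samples above. For every $T>0$,*

$$\mathsf{OPT}\le\mathbb E f(Y)+\frac1T\int_0^TG(t)\,\mathrm dt+\frac1T\sum_{i\in N}\mathbb E f(B_i(T)\mid Y).$$

*Proof.* For every $t$, monotonicity and submodularity give

$$f(a^\theta)\le f(Y\cup B(t))+\sum_if(a_i^\theta\mid Y\cup B(t))\le f(Y)+f(B(t))+\sum_if(a_i^\theta\mid Y\cup B_i(t)).$$

Given $\theta_i$, the set $B_i(t)$ is independent of $\theta_{-i}$, and hence of $a_i^\theta$. Also, $a_i^\theta$ and $e_i$ have the same conditional distribution. Therefore

$$\mathbb E f(a_i^\theta\mid Y\cup B_i(t))=\mathbb E f(e_i\mid Y\cup B_i(t))=\frac{\mathrm d}{\mathrm dt}\,\mathbb E f(B_i(t)\mid Y).$$

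Take expectations in the first display and average over $t\in[0,T]$. ∎

**Lemma 3.4.** *Let $N_1,\dots,N_\chi$ be any partition of $N$ into $\chi\ge2$ possibly empty classes. Put $r=\sqrt{\chi/2}$ and $T=2r$. Then*

$$\frac1T\int_0^TG(t)\,\mathrm dt+\frac1T\sum_{c=1}^\chi\mathbb E f(B_{N_c}(T))\le(r+\ln r+2)\,G(1).$$

*Proof.* Concavity gives

$$G(t)\le G(1)+(t-1)G'(1)\qquad(t\ge0).\tag{3}$$

So the first term is at most $G(1)+(r-1)G'(1)$.

The second term equals $r\mu$, where $\mu=\frac1\chi\sum_c\mathbb E f(B_{N_c}(T))$. For a resampling $\tilde B$, we have

$$f(\tilde B_{N_c}(T))\le f(B(s))+f(\tilde B_{N_c}(T)\mid B(s)).$$

Average over $c$, and use Lemma 3.2(ii), equation (2) and $T/\chi=1/r$. This yields

$$\mu\le G(s)+G'(s)/r\qquad(s\ge0).\tag{4}$$

By (4), the function $\mathrm e^{rs}(G(s)-\mu)$ is non-decreasing, so $\mu\le G(s)+\mu\,\mathrm e^{-rs}$. Choosing $s=(\ln r)/r\ge0$ gives $r\mu\le rG(s)+\mu$.

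We bound $G(s)$ by (3). We bound the last $\mu$ by $G(1)+G'(1)$, using (4) at time $1$ and $r\ge1$. We obtain

$$r\mu\le(r+1)G(1)-(r-\ln r-1)G'(1).$$

The two terms thus sum to at most $(r+2)G(1)+(\ln r)\,G'(1)$. Since $G'(1)\le G(1)$, the lemma follows. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $Y=\emptyset$ and $T=\sqrt{2n}$. Then apply Lemma 3.4 to the partition into singletons, and finish with Lemma 3.2(i). ∎

### 3.2 A tight example

**Proposition 3.5.** *For every $n\ge2$, there is an $n$-player Bayesian basic utility game whose SR gap is less than $\sqrt{2/n}$.*

As in Fujii's example, each player has one good action, whose index is hidden from them. The following lemma lists the properties we need. Its elements $y_\tau$ are used only in Section 4.

**Lemma 3.6.** *Let $n,m\ge2$, $k\ge1$, $\delta\ge0$ and $b\ge\binom{k+1}2+\delta$ be integers. There exist*

- *disjoint finite type sets for $n$ players and a prior $\rho$,*
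- *a map $j^*$ from the support of $\rho$ to $[m]$, and*
- *a monotone submodular $f$ with $f(\emptyset)=0$, whose ground set consists of elements $x_{\tau,1},\dots,x_{\tau,m},y_\tau$ for each type $\tau$,*

*with the following two properties.*

*(i) Given the type of any one player, $j^*(\theta)$ is uniform on $[m]$.*

*(ii) Let $\theta$ be in the support of $\rho$. Call $x_{\theta_i,j}$ good if $j=j^*(\theta)$, and bad otherwise. Let $X$ consist of at most one element for each of $\theta_1,\dots,\theta_n$. If $X$ has $\alpha$ good elements, $\beta$ bad elements and $\zeta$ elements $y_{\theta_i}$, then*

$$f(X)=\min\{(k+1)(\alpha+\beta)+\delta\zeta,\ \ b+k\alpha+\beta\}.\tag{5}$$

The difficulty is that one submodular function must satisfy (5) for all type profiles at once, although each $x_{\tau,j}$ is good in one profile and bad in others.

We begin with the function attached to a single type. Its ground set consists of $x_1,\dots,x_m,y$ and $m$ auxiliary elements, one for each type profile in which the type will occur. We encode a subset as a triple $(I,\eta,J)$. Here $I\subseteq[m]$ lists its elements $x_l$, $\eta\in\{0,1\}$ indicates $y$, and $J\subseteq[m]$ lists its auxiliary elements. With $d=\max\{k-|I|,0\}$ and $q(d)=d(d+3)/2$, define

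$$\phi(I,\eta,J)=\begin{cases}q(k)-q(d)+\delta\eta&\text{if }J=\emptyset,\\ b+k-d\cdot\mathbf 1[j\notin I]&\text{if }J=\{j\},\\ b+k&\text{if }|J|\ge2.\end{cases}$$

Note that $\phi$ vanishes on the empty set, and that $\phi\ge b$ whenever $J\ne\emptyset$.

**Lemma 3.7.** *The function $\phi$ is monotone and submodular.*

*Proof.* Let $\kappa(I,J)$ equal $q(d)$, $d\cdot\mathbf 1[j\notin I]$ and $0$ in the three cases, respectively. Since $q(k)=\binom{k+1}2+k$,

$$\phi=q(k)-\kappa(I,J)+\delta\cdot\mathbf 1[\eta=1\text{ or }J\ne\emptyset]+\Bigl(b-\tbinom{k+1}2-\delta\Bigr)\mathbf 1[J\ne\emptyset].$$

The last two terms are monotone submodular. It remains to show that $\kappa$ is non-increasing and supermodular.

Adding $l\notin I$ to $I$ leaves $\kappa$ unchanged if $d=0$. If $d\ge1$, it lowers $\kappa$ by

$$\begin{cases}d+1&\text{if }J=\emptyset,\\ d&\text{if }J=\{l\},\\ \mathbf 1[j\notin I]&\text{if }J=\{j\},\ j\ne l,\\ 0&\text{if }|J|\ge2.\end{cases}$$

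This decrement is non-negative and does not increase as $I$ or $J$ grows. This settles all first and second differences that involve some $x_l$.

Next, $\kappa$ is non-increasing in $J$ because $q(d)\ge d$. Finally, for distinct $j,j'\notin J$ we need

$$\kappa(I,J)+\kappa(I,J\cup\{j,j'\})\ge\kappa(I,J\cup\{j\})+\kappa(I,J\cup\{j'\}).$$

If $J\ne\emptyset$, the right-hand side is zero. If $J=\emptyset$, it is at most $2d$, and $2d\le q(d)$ for every integer $d\ge0$. ∎

*Proof of Lemma 3.6.* Put $M=b+nk$ and $L=2mM$.

**The prior.** We use a finite bipartite graph $H$ of girth greater than $2L+2$, with sides $V$ and $P$. Vertices of $V$ carry labels in $[n]$, and vertices of $P$ carry labels in $[m]$. Each vertex has exactly one neighbor with each label of the other side.

Such a graph arises from $K_{n,m}$ by repeating a standard lift. Given a graph with edge set $F$, take vertices $(u,z)$ with $z\in\mathbb Z_2^F$, and join $(u,z)$ to $(u',z+\mathbf 1_{uu'})$ for each edge $uu'$. The projection is bijective on neighborhoods, so the labeling lifts. A cycle in the lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so each lift at least doubles the girth.

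Let $\Theta_i$ be the set of vertices of $V$ with label $i$. To draw $\theta$, choose $p\in P$ uniformly and let $\theta_i$ be its neighbor with label $i$. Since $H$ has no 4-cycle, $\theta$ determines $p$. Let $j^*(\theta)$ be the label of $p$. Given $\theta_i$, the vertex $p$ is uniform among the $m$ neighbors of $\theta_i$, which proves (i).

**The welfare function.** Let $E$ be the ground set in the statement. For $X\subseteq E$ and $\tau\in V$, let $X_\tau=(I,\eta)$ encode the elements of $X$ that belong to $\tau$. For $D\subseteq P$, let $D_\tau\subseteq[m]$ be the set of labels of the neighbors of $\tau$ in $D$. Define

$$\Phi(X,D)=\sum_{\tau\in V}\phi(X_\tau,D_\tau)-(n-1)b\,|D|,\qquad f(X)=\min\Bigl\{M,\ \min_{|D|\le L}\Phi(X,D)\Bigr\}.$$

By Lemma 3.7, $\Phi$ is monotone in $X$ and jointly submodular in $(X,D)$.

Let $\Gamma(D)$ be the neighborhood of $D$, and let $H[D]$ be the subgraph induced by $D\cup\Gamma(D)$. If $|D|\le L+1$, the girth condition makes $H[D]$ a forest. It has $n|D|$ edges, so its number of components is $c(D)=|\Gamma(D)|-(n-1)|D|$. Hence

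$$\Phi(X,D)=b\,c(D)+\sum_{\tau\in\Gamma(D)}\bigl(\phi(X_\tau,D_\tau)-b\bigr)+\sum_{\tau\notin\Gamma(D)}\phi(X_\tau,\emptyset).\tag{6}$$

Every term in (6) is non-negative. Thus $f$ is non-negative and monotone, and $f(\emptyset)=0$.

**Submodularity.** Let $|D|\le L$, and let $z$ be the number of types with $|D_\tau|\ge2$. Each $p\in D$ is either adjacent to such a type or is the only member of $D$ in its component. So $|D|\le c(D)+mz$. On the other hand, (6) gives $\Phi(X,D)\ge b\,c(D)+kz\ge c(D)+z$. Therefore

$$|D|\le m\,\Phi(X,D).\tag{7}$$

Take $X,X'\subseteq E$. If $f(X)=M$, the submodular inequality follows from $f(X\cup X')\le M$ and $f(X\cap X')\le f(X')$. The case $f(X')=M$ is symmetric.

Otherwise, $f(X)=\Phi(X,D)<M$ and $f(X')=\Phi(X',D')<M$ for some $D,D'$ of size at most $L$. By (7), both sizes are in fact less than $L/2$. So $D\cup D'$ and $D\cap D'$ are admissible in the definition of $f$, and

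$$f(X\cup X')+f(X\cap X')\le\Phi(X\cup X',D\cup D')+\Phi(X\cap X',D\cap D')\le f(X)+f(X').$$

**Proof of (ii).** Let $p$ be the vertex corresponding to $\theta$, and let $j$ be its label. With $J=\emptyset$, the function $\phi$ takes the value $k+1$ on a single $x_l$ and the value $\delta$ on $y$. With $J=\{j\}$, it takes the value $b+k$ on $x_j$, the value $b+1$ on any other $x_l$, and the value $b$ on $y$ or on no element. By (6),

$$\Phi(X,\emptyset)=(k+1)(\alpha+\beta)+\delta\zeta,\qquad\Phi(X,\{p\})=b+k\alpha+\beta\le M.$$

It remains to show that no $D$ with $|D|\le L$ gives a value below both of these.

If $p\in D$, then $c(D)\ge1$ and $j\in D_\tau$ for all $\tau\in\Gamma(p)$. So (6) and the monotonicity of $\phi$ give $\Phi(X,D)\ge\Phi(X,\{p\})$.

If $p\notin D$, no two neighbors of $p$ lie in the same component of $H[D]$, since $H[D\cup\{p\}]$ is a forest. Thus $c(D)\ge|\Gamma(p)\cap\Gamma(D)|$, and (6) gives

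$$\Phi(X,D)\ge\sum_{\tau\in\Gamma(p)}\phi(X_\tau,D_\tau)\ge\Phi(X,\emptyset).\qquad∎$$

*Proof of Proposition 3.5.* Apply Lemma 3.6 with $k=\lfloor\sqrt{2n}\rfloor$, $\delta=0$ and $b=\binom{k+1}2$. Give type $\tau$ the actions $x_{\tau,1},\dots,x_{\tau,m}$, and use marginal contributions as utilities.

Choosing all good actions shows that $\mathsf{OPT}\ge\min\{n(k+1),\,b+nk\}$. Under any strategy profile, each action is good with probability $1/m$. So (5) gives $\mathsf{STR}\le b+n+n(k-1)/m$. Since $m$ can be arbitrarily large, it suffices to show that

$$\frac{b+n}{\min\{n(k+1),\,b+nk\}}<\sqrt{2/n}.$$

If $b\ge n$, the left-hand side equals $\frac k{2n}+\frac1{k+1}$. If $b<n$, it equals $\frac{b+n}{b+nk}\le\frac{2n}{n+nk}=\frac2{k+1}$. Both bounds are less than $\sqrt{2/n}$, because $k\le\sqrt{2n}<k+1$. ∎

### 3.3 Partially independent case

**Definition 3.8.** A prior is *$\chi$-colorable* if $N$ can be partitioned into $\chi$ possibly empty classes such that the types within each class are mutually independent.

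Product priors are 1-colorable, and every prior is $n$-colorable. A product of arbitrary priors on blocks of at most $\chi$ players is $\chi$-colorable. So is a prior with a dependency graph of maximum degree $\chi-1$, that is, a graph on $N$ such that disjoint sets with no edge between them have independent type vectors.

**Theorem 3.9.** *Let $\chi\ge2$. For any number of players, any $\chi$-colorable prior, and any non-negative monotone submodular social welfare,*

$$\mathsf{OPT}\le\Bigl(\sqrt{\chi/2}+2(2\chi)^{1/4}+\tfrac12\ln(\chi/2)+4\Bigr)\,\mathsf{STR}.$$

Proposition 3.5 with $n=\chi$ shows that the leading term is tight. For the proof, we find a cheap set $Y$ that lets us replace the sum over players in Lemma 3.3 by a sum over classes.

**Lemma 3.10.** *Let $N_1,\dots,N_\chi$ be classes as in Definition 3.8. For all $T>0$ and $\epsilon\in(0,1]$, there is a random set $Y$, independent of the types and samples, such that*

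$$\mathbb E f(Y)\le2G(1)+\epsilon T\,G'(1)$$

*and*

$$\sum_{i\in N}\mathbb E f(B_i(T)\mid Y)\le\sum_{c=1}^\chi\mathbb E f(B_{N_c}(T))+\frac T\epsilon\,G'(1).$$

*Proof.* Take two independent copies $(\theta',B')$ and $(\theta'',B'')$ of $(\theta,B)$, with resamplings $\tilde B'$ and $\tilde B''$. Let $R$ contain each player with probability $\epsilon$, independently of everything else. Set

$$Y=B'(1)\cup B''_R(T).$$

We have $f(Y)\le f(B'(1))+f(\tilde B''(1))+f(B''_R(T)\mid\tilde B''(1))$. Lemma 3.2(ii), averaged over $R$, gives the first bound.

Fix a class $I=N_c$ and put $U=\tilde B'_I(T)$. The sets $B_i(T)$ with $i\in I$ are independent. Therefore

$$\begin{aligned}\epsilon\sum_{i\in I}\mathbb E f(B_i(T)\mid Y)&\le\epsilon\sum_{i\in I}\mathbb E f\bigl(B_i(T)\mid B'(1)\cup B''_{R\cap I}(T)\bigr)\\&\le\mathbb E f\bigl(B''_{R\cap I}(T)\mid B'(1)\bigr)&&\text{(Lemma 2.1)}\\&\le\mathbb E f(U\mid B'(1))+\mathbb E f\bigl(B''_{R\cap I}(T)\mid U\bigr)&&\text{(by (1))}\\&\le\mathbb E f(U\mid B'(1))+\epsilon\sum_{i\in I}\mathbb E f(B''_i(T)\mid U)&&\text{(subadditivity)}\\&\le\mathbb E f(U\mid B'(1))+\epsilon\,\mathbb E f(B_I(T)).\end{aligned}$$

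The last step is Lemma 2.1 with inclusion probability $1$ and an empty conditioning set, applied to the independent families $(B''_i(T))_{i\in I}$ and $(\tilde B'_i(T))_{i\in I}$.

Now sum over the classes. By Lemma 3.2(ii), the terms $\mathbb E f(U\mid B'(1))$ add up to at most $T\,G'(1)$. Dividing by $\epsilon$ gives the second bound. ∎

*Proof of Theorem 3.9.* Put $r=\sqrt{\chi/2}$, $T=2r$ and $\epsilon=T^{-1/2}$. Lemmas 3.3, 3.10 and 3.4 give

$$\mathsf{OPT}\le2G(1)+(\epsilon T+1/\epsilon)\,G'(1)+(r+\ln r+2)\,G(1).$$

Finally, $\epsilon T+1/\epsilon=2(2\chi)^{1/4}$ and $G'(1)\le G(1)\le\mathsf{STR}$. ∎

### 3.4 Coverage functions

A *weighted coverage function* is a non-negative combination of functions $X\mapsto\mathbf 1[X\cap C\ne\emptyset]$ with $C\subseteq E$.

**Proposition 3.11.** *If the social welfare is a weighted coverage function, then $\mathsf{OPT}\le(\sqrt n/2+3)\,\mathsf{STR}$ for every prior.*

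*Proof.* We compare $a^\theta$ with the sampled profile $(e_1,\dots,e_n)$, one set $C$ at a time. Define

$$\xi_i=\mathbf 1[a_i^\theta\in C],\qquad p_i=\mathbb E[\xi_i\mid\theta_i],\qquad\Sigma=\sum_ip_i,\qquad Q=1-\prod_i(1-p_i).$$

The optimal profile meets $C$ with probability $\mathbb E\max_i\xi_i$, and the sampled profile meets it with probability $\mathbb EQ$.

Put $c=\sqrt n/2$ and $\lambda_i=\max\{1-cp_i,0\}$. Since $Q\ge p_i$ for each $i$,

$$\max_i\xi_i\le\min\{1,cQ\}+\sum_i\lambda_i\xi_i.$$

The weight $\lambda_i$ depends only on $\theta_i$, so $\mathbb E[\lambda_i\xi_i]=\mathbb E[\lambda_ip_i]$. Moreover, $\lambda_ip_i\le\min\{p_i,1/(4c)\}$ and $n/(4c)=c$. Hence

$$\mathbb E\max_i\xi_i\le\mathbb E\bigl[\min\{1,cQ\}+\min\{c,\Sigma\}\bigr].$$

We bound the expression in brackets using $Q\ge1-\mathrm e^{-\Sigma}$. If $Q\le1/2$, then $\Sigma\le-\ln(1-Q)\le2Q$, and the expression is at most $(c+2)Q$. If $Q>1/2$, its first term is at most $2Q$, and concavity of $1-\mathrm e^{-x}$ gives

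$$\min\{c,\Sigma\}\le\frac c{1-\mathrm e^{-c}}\,(1-\mathrm e^{-\Sigma})\le(c+1)Q.$$

Thus $\mathbb E\max_i\xi_i\le(c+3)\,\mathbb EQ$. Take the weighted sum over $C$ and apply Lemma 3.2(i). ∎

For each positive integer $k$, the proof of Proposition 3.6 in Fujii (2025) gives an $n$-player coverage game with $\mathsf{OPT}\ge n$ and $\mathsf{STR}\le n/k+k$. Taking $k=\lceil\sqrt n\rceil$, we conclude that the worst-case SR gap for weighted coverage functions is $2/\sqrt n+O(1/n)$.

## 4 Price of anarchy in Bayesian valid utility games

### 4.1 For strategic-form coarse Bayesian solutions

We recall the smoothness bound that connects equilibria to strategy profiles.

**Lemma 4.1** (Fujii, 2025, Lemma 4.1). *In a Bayesian valid utility game, every SFCBS has expected welfare at least $\mathsf{STR}/2$.*

*Proof.* For an optimal strategy profile $s$,

$$\mathbb E f(a)\ge\sum_i\mathbb E\,v_i(s_i(\theta_i),a_{-i})\ge\sum_i\mathbb E f(s_i(\theta_i)\mid a)\ge\mathsf{STR}-\mathbb E f(a).\qquad∎$$

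Together with Theorems 3.1 and 3.9, this gives the following guarantee.

**Corollary 4.2.** *In a Bayesian valid utility game with $n\ge2$ players, the PoA for SFCBSs is at least $1/(\sqrt{2n}+\ln(n/2)+4)$. If the prior is $\chi$-colorable with $\chi\ge2$, it is at least $(1-O(\chi^{-1/4}))/\sqrt{2\chi}$.*

### 4.2 For Bayes–Nash equilibria

With independent priors, the factor $1/2$ and the SR gap do not multiply for BNEs: the worst-case PoA is $1/2$ (Fujii, 2025). With correlated priors, both losses occur in full in the same game, asymptotically.

**Proposition 4.3.** *For every $n\ge4$, there is an $n$-player Bayesian basic utility game whose PoA for pure BNEs is at most $(1+O(n^{-1/2}))/\sqrt{2n}$.*

*Proof.* Let $h=\lfloor\sqrt n\rfloor$. We use $h^2$ active players, divided into $h$ groups of size $h$. Each remaining player has one type and one action, which contributes nothing.

Let $k\ge1$ be the largest integer with $\binom{k+1}2\le h^2-h$. Then $k=\sqrt2\,h-O(1)$. Apply Lemma 3.6 to the active players with $\delta=h$, $b=h^2$ and $m=hk$. Type $\tau$ has the actions $x_{\tau,1},\dots,x_{\tau,m},y_\tau$.

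Let $E_\ell$ consist of the $y$-actions of group $\ell$ and the $x$-actions of all other groups. The social welfare is the monotone submodular function

$$\hat f(X)=\sum_{\ell=1}^hf(X\cap E_\ell),$$

and the utilities are the marginal contributions to $\hat f$.

Suppose that every active type $\tau$ plays $y_\tau$. By (5), each summand equals $h^2$, so the welfare is $h^3$.

Let one player of type $\tau$ switch to $x_{\tau,j}$. Their utility changes by the same amount as the welfare. The summand of their own group falls to $h^2-h$. Each of the other $h-1$ summands rises by at most $k$ if the new action is good, and by at most $1$ if it is bad. Given $\tau$, the action is good with probability $1/m$. The expected change is therefore at most

$$-h+(h-1)\Bigl(1+\frac{k-1}{hk}\Bigr)<0.$$

So the profile is a pure BNE.

If all active players take their good actions, each summand sees $h^2-h$ good elements. By (5), $\mathsf{OPT}\ge hk(h^2-h)$. The PoA is thus at most

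$$\frac{h^3}{hk(h^2-h)}=\frac h{(h-1)k}=\frac{1+O(n^{-1/2})}{\sqrt{2n}}.\qquad∎$$

**Corollary 4.4.** *Consider any equilibrium concept that contains the pure BNEs and is contained in the SFCBSs. Its worst-case PoA over $n$-player Bayesian valid utility games is $(1+o(1))/\sqrt{2n}$. Over valid utility games with $\chi$-colorable priors, it is $(1+o(1))/\sqrt{2\chi}$ as $\chi\to\infty$. Both statements also hold for basic utility games.*

*Proof.* Combine Corollary 4.2 with Proposition 4.3, taking $n=\chi$ for the second statement. ∎

## 5 Price of stability in Bayesian basic utility games

**Lemma 5.1** (Fujii, 2025, Section 5.2). *In a Bayesian basic utility game, the PoS equals the SR gap for every concept that contains the pure BNEs and is contained in the SFCCEs.*

*Proof.* A unilateral change of strategy alters the deviator's expected utility and the expected welfare by the same amount. Hence a strategy profile that attains $\mathsf{STR}$ is a pure BNE. Conversely, an SFCCE is a mixture of strategy profiles, so its welfare is at most $\mathsf{STR}$. ∎

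Theorems 3.1 and 3.9 and Proposition 3.5 now give the sharp constant.

**Corollary 5.2.** *For each concept in Lemma 5.1 and every $n\ge2$, the worst-case PoS over $n$-player Bayesian basic utility games lies in*

$$\left[\frac1{\sqrt{n/2}+\frac12\ln(n/2)+2},\ \sqrt{\frac2n}\right).$$

*Over basic utility games with $\chi$-colorable priors, it is $(1+o(1))\sqrt{2/\chi}$ as $\chi\to\infty$.*
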